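# Chattering Growth and the Exact Range of Equilibrium Existence in the Producer–Developer Stackelberg Game

Claude

*Autonomous unpublished manuscript*

**Abstract**

We solve, for all positive values of the data, the Stackelberg differential game between a producer and a developer introduced by Feichtinger, Novak and Veliov, taking into account that the developer's R&D investment is nonnegative. This constraint makes productivity irreversible, so the producer can raise it by letting the capital oscillate. An open-loop equilibrium exists if and only if the weight that the developer gives to the industry lies in an explicit interval. The interval is disjoint from the range in which an equilibrium was previously asserted, and it is empty unless the discount rate exceeds twice the depreciation rate. We also find the exact threshold for finiteness of the producer's value. For every positive weight below this threshold, all maximizing sequences approach one path, which eventually grows exponentially. The main tool is a chattering criterion for a class of problems whose payoff depends on the length of the trajectory.

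**Keywords:** optimal control, differential games, Stackelberg equilibrium, relaxation, chattering, ratchet effect

## 1 Introduction

The leader of an open-loop Stackelberg game solves a control problem into which the follower's reply has been substituted [1]. The substitution can destroy the concavity required by the sufficiency theorems of Mangasarian and Arrow (see [2]).

Feichtinger, Novak and Veliov [3] showed that an integral form of the Leitmann–Stalford conditions [4] may still be verifiable. Their example is a game in which a Producer accumulates capital $K$ and a Developer raises its productivity by R&D investment $v$. The parameters are the discount rate $r$, the depreciation rate $\delta$, cost coefficients $c$ and $d$, and the weight $\gamma$ that Developer gives to the industry. For sufficiently high initial productivity and

$$\gamma\le 4cdr\delta,\qquad \gamma<2cd\delta(r+\delta), \tag{1}$$

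they obtain an equilibrium converging to a steady state.

The game is posed in [3] with $v\ge0$, but it is solved with the reply $v=\gamma\dot K/(2d)$, which is the best reply when $v$ may have either sign. Under the constraint, the best reply is the positive part of this expression. The difference matters even if the candidate solution has $\dot K\ge0$, since Producer can deviate: every expansion is rewarded, and no contraction takes the reward back. We ask when the game, as posed, has an equilibrium.

Our main result is that this happens exactly when

$$\tfrac83\,cd\,\delta(r+\delta)\ \le\ \gamma\ <\ \tfrac12\,cd\,(r+2\delta)^2 . \tag{2}$$

In particular, there is no equilibrium under (1). (The general sufficiency theorems of [3] are not affected.) The first inequality in (1) nevertheless has an exact meaning: for $r\le2\delta$ it is necessary and sufficient for Producer's value to be finite. Below the finiteness threshold we identify the common limit of all maximizing sequences and compute its growth rate, which is always positive.

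It is known that an asymmetric response to increases and decreases can make oscillation profitable. This was observed for advertising in [5, 6] and for incremental subsidies in [7]; see [8, 9] for reference prices. In those models the reward for an increase is transitory. Here it accumulates in a stock that multiplies the capital, which leads to growth and to the two thresholds in (2). Inequality constraints in linear-quadratic Stackelberg games have recently been treated in [10], in discrete time and on a finite horizon. We know of no earlier solution of the present game with $v\ge0$. We use the classical method of relaxation [11, 12], and the familiar idea of proving existence without convexity from the necessary conditions of the relaxed problem (see e.g. [13]).

Section 2 introduces a class of problems depending on path length and relaxes them. Section 3 gives the chattering criterion, which allows nonlinear payoffs in any dimension. Section 4 solves the game.

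## 2 The relaxed problem and the maximum principle

Fix $r>0$, and write $\alpha^+=\max\{\alpha,0\}$ and $\|f\|^2=\int_0^\infty e^{-rt}|f(t)|^2\,\mathrm dt$. Let $F:\mathbf R^n\times\mathbf R\to\mathbf R$ be twice continuously differentiable, with bounded second derivatives. We consider the problem

$$\max\ I(x,y)=\int_0^\infty e^{-rt}\big[F(x,y)-s^2\big]\,\mathrm dt \tag{3}$$

over measurable controls $(w,s)$ such that

$$\dot x=w,\quad \dot y=s,\quad x(0)=x^0,\quad y(0)=0,\qquad |w|\le s,\quad \|s\|<\infty. \tag{4}$$

Trajectories of (4) are called *admissible*. An admissible trajectory is *ordinary* if $|w|=s$ a.e., that is, if $y$ is the length of the path of $x$. Where $|w|<s$ we say that it *chatters*. Thus (3)–(4) is a relaxation of the problem of maximizing $I$ over ordinary trajectories.

We use two elementary facts. First, if $f$ is locally absolutely continuous and $\|\dot f\|<\infty$, then $\|f\|<\infty$ and $e^{-rt}|f(t)|^2\to0$. Indeed, $e^{-rt/2}(f-f(0))$ is the convolution of $e^{-rt/2}\dot f\in L_2$ with $e^{-rt/2}\in L_1\cap L_2$. In particular, $I$ is finite on admissible trajectories. Integration by parts gives the identity behind Hardy's inequality,

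$$\|s\|^2=\tfrac{r^2}{4}\|y\|^2+\big\|s-\tfrac r2y\big\|^2. \tag{5}$$

Second, the operator $\mathcal Rf(t)=\int_0^\infty e^{-rt'}f(t+t')\,\mathrm dt'$ satisfies

$$\|\mathcal Rf\|\le\tfrac2r\|f\|,\qquad \tfrac{\mathrm d}{\mathrm dt}\mathcal Rf=r\mathcal Rf-f, \tag{6}$$

and the last expression equals $\mathcal R\dot f$ when $f$ is as in the first fact.

**Lemma 1** *Let $(x,y)$ be admissible, with $|w|=s$ a.e. on $[0,\tau]$ for some $\tau\ge0$. For every $\varepsilon>0$ there is an ordinary trajectory $(x_\varepsilon,y)$ with $x_\varepsilon=x$ on $[0,\tau]$ and $|x_\varepsilon-x|\le\varepsilon$ everywhere. Moreover, $I(x_\varepsilon,y)\to I(x,y)$ as $\varepsilon\to0$.*

**Proof.** Choose $\tau=t_0<t_1<\cdots$ tending to infinity, with $y(t_{i+1})-y(t_i)\le\varepsilon/2$. Since $|x(t_{i+1})-x(t_i)|\le y(t_{i+1})-y(t_i)$, one can travel from $x(t_i)$ to $x(t_{i+1})$ during $[t_i,t_{i+1}]$ along a straight line, with speed exactly $s$ and at most one reversal. This defines $x_\varepsilon$. On this interval both paths stay within $\varepsilon/2$ of $x(t_i)$. The last assertion follows by dominated convergence. Q.E.D.

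**Lemma 2** *Let $(x,y)$ solve (3)–(4), and put $\eta=\mathcal R[F_x(x,y)]$, $\mu=\mathcal R[F_y(x,y)]$. Then, almost everywhere,*

$$2s=(|\eta|+\mu)^+,\qquad w=s\,\eta/|\eta|\ \text{ if }\eta\ne0. \tag{7}$$

**Proof.** The set of controls is convex. Differentiating $I$ in the direction of another control $(\tilde w,\tilde s)$ and applying Fubini's theorem, we get

$$\int_0^\infty e^{-rt}\big[\langle\eta,\tilde w-w\rangle+(\mu-2s)(\tilde s-s)\big]\,\mathrm dt\le0 .$$

The bracket is at least $H(\tilde w,\tilde s)-H(w,s)$, where $H(w,s)=\langle\eta,w\rangle+\mu s-s^2$. The maximizers of $H$ on the cone $|w|\le s$ are described by (7). Take such a maximizer as $(\tilde w,\tilde s)$, with $\tilde w=0$ where $\eta=0$. It is admissible by (6). Hence $(w,s)$ also maximizes $H$ a.e. Q.E.D.

An admissible trajectory satisfying (7) is called an *extremal*. Along an extremal we take $s$ to be continuous, as (7) allows.

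## 3 Deciding whether an extremal chatters

In this section we assume that length is beneficial and that the payoff has no critical points. More precisely, let $X\subset\mathbf R^{n+1}$ be a closed set on which

$$F_y\ge0,\qquad (F_x,F_y)\ne0. \tag{8}$$

**Theorem 1** *Let $(x,y)$ be an extremal contained in $X$. Then $y(t)\to\infty$, and the following assertions hold.*

*(i) Suppose that there are a symmetric positive definite matrix $M$ and a number $\kappa>0$ such that*

$$\langle M\nu,\ F_{xx}\nu+F_{xy}\rangle\le-\kappa\qquad\text{on }X,\text{ for all }|\nu|=1. \tag{9}$$

*Then there is a finite $\tau\ge0$ such that $\eta\ne0$ and $s>0$ on $[0,\tau)$, while $\eta=0$ and $F_x(x,y)=0$ on $[\tau,\infty)$. Moreover, $|w|=s$ a.e. before $\tau$ and $|w|<s$ a.e. after $\tau$.*

*(ii) Suppose that $F_{xx}\nu+F_{xy}\ne0$ for all $|\nu|<1$, at every point of $X$ where $F_x=0$. Then $(x,y)$ is ordinary.*

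We first explain the assumptions. Let $F$ be quadratic, with $F_{xx}$ negative definite. As $y$ increases, the maximizer of $F(\cdot,y)$ moves by $|F_{xx}^{-1}F_{xy}|$ per unit of length. If this number is less than one, (9) holds with $M=-F_{xx}^{-1}$. The trajectory then catches up with the maximizer and spends its surplus speed on oscillation. Otherwise the assumption in (ii) holds. For such $F$ the two cases are therefore exhaustive.

By Lemma 1, a trajectory that is optimal among the ordinary ones also solves (3)–(4). Consequently, if (8) and (9) hold on a closed set containing all solutions of (3)–(4), the supremum over ordinary trajectories is not attained.

**Proof of Theorem 1.** If $y$ were bounded, then $(x,y)$ would converge to a point of $X$. By (7) and (8), $s$ would converge to the positive value of $(|F_x|+F_y)/(2r)$ at this point, a contradiction. Thus $y\to\infty$.

By (6), $\dot\eta=r\eta-F_x(x,y)$ is locally absolutely continuous, and

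$$\ddot\eta-r\dot\eta=-(F_{xx}w+F_{xy}s)\quad\text{a.e.} \tag{10}$$

Almost everywhere on the set $\{\eta=0\}$ we have $\dot\eta=\ddot\eta=0$, hence $F_x=0$ and $F_{xx}w+F_{xy}s=0$. Under the assumption in (ii) this excludes $|w|<s$, as one sees by taking $\nu=w/s$. Outside this set, $|w|=s$ by (7). This proves (ii).

Now assume (9) and put $\rho=\langle M\eta,\eta\rangle^{1/2}$. Where $\eta\ne0$ we have $s>0$, because $\mu\ge0$. There $\dot\rho=\langle M\eta,\dot\eta\rangle/\rho$, and the Cauchy–Schwarz inequality gives $\ddot\rho\ge\langle M\eta,\ddot\eta\rangle/\rho$. From (7), (9) and (10),

$$\ddot\rho-r\dot\rho\ \ge\ \kappa s|\eta|/\rho\ \ge\ \kappa_1s>0\quad\text{a.e. on }\{\eta\neq0\}, \tag{11}$$

with a constant $\kappa_1>0$. So $e^{-rt}\dot\rho$ is strictly increasing on every interval where $\eta\ne0$, and $\rho$ has no positive local maximum in $(0,\infty)$. Hence $\eta$ vanishes between any two of its zeros.

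Suppose that $\eta\ne0$ on some half-line $[t_0,\infty)$. Since $|\dot\rho|\le\mathrm{const}\,|\dot\eta|$ and $\|\dot\eta\|<\infty$, the monotone function $e^{-rt}\dot\rho$ is integrable there, so it tends to zero. Integrating (11), we obtain $\dot\rho\le-\kappa_1\mathcal Rs$, and therefore

$$\rho(t_0)\ge\kappa_1\int_{t_0}^\infty\mathcal Rs\,\mathrm dt=\frac{\kappa_1}{r}\int_{t_0}^\infty\big(1-e^{-r(t-t_0)}\big)s(t)\,\mathrm dt .$$

The right-hand side is infinite because $y\to\infty$, a contradiction.

Thus the zero set of $\eta$ is a half-line $[\tau,\infty)$. On it $F_x=0$, so $F_y>0$ by (8), and $2s=\mu>0$. Finally, $F_{xx}w+F_{xy}s=0$ a.e. there, which by (9) excludes $|w|=s$. Q.E.D.

## 4 An application to the Producer–Developer game

We now turn to the game of [3]. All of $r,\delta,c,d,\gamma,K^0,P^0$ are positive, and $\mathcal U$ is the set of nonnegative measurable functions with finite norm $\|\cdot\|$. Producer announces $u\in\mathcal U$, and Developer replies with $v\in\mathcal U$. Capital and productivity obey

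$$\dot K=u-\delta K,\quad K(0)=K^0,\qquad \dot P=v,\quad P(0)=P^0 .$$

Developer maximizes $\int_0^\infty e^{-rt}[\gamma\dot P\dot K-dv^2]\,\mathrm dt$. Pointwise maximization gives the unique reply

$$v=\frac{\gamma}{2d}\,(\dot K)^+ . \tag{12}$$

An *equilibrium* is a control $u\in\mathcal U$, together with this reply, that maximizes

$$J(u)=\int_0^\infty e^{-rt}\big[PK-cu^2\big]\,\mathrm dt,$$

where $P$ is generated by (12). Controls that agree a.e. are identified. Put

$$a=\frac{\gamma}{2cd},\qquad b=\delta(r+\delta),\qquad a^*=\begin{cases}2r\delta,& r\le2\delta,\\ (\delta+r/2)^2,& r\ge2\delta.\end{cases} \tag{13}$$

Note that $2r\delta\le a^*\le(\delta+r/2)^2=b+r^2/4$. Also, $4b/3<b+r^2/4$ is equivalent to $b<3r^2/4$, that is, to $r>2\delta$. Hence (2) is equivalent to $4b/3\le a<a^*$.

**Theorem 2** *Producer's value $\sup_{\mathcal U}J$ is finite if and only if $a\le a^*$. An equilibrium exists if and only if (2) holds, and it is then unique.*

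To describe optimal behaviour for $a<a^*$, define

$$m=\begin{cases}\dfrac{a^2}{8(2b-a)},& a<4b/3,\\[2mm] a-b,& a\ge4b/3,\end{cases}\qquad g=\frac r2-\sqrt{\frac{r^2}4-m},\qquad h=r-g, \tag{14}$$

$$\sigma=\begin{cases}\dfrac{a}{4h},& a<4b/3,\\[2mm] \dfrac{ah}{4rh-a},& a\ge4b/3,\end{cases}\qquad z=2h\sigma+2b-a. \tag{15}$$

The proof will show that these numbers are well defined and that $0<g<r/2$.

**Theorem 3** *Let $a<a^*$. There is a path $(K^*,P^*)$ such that the trajectories of every maximizing sequence for $J$ converge to it, uniformly on bounded intervals. For some finite $\tau\ge0$ it has the following form.*

*(i) Let $a<4b/3$. On $[0,\tau]$, $K^*$ increases if $P^0>czK^0$ and decreases if $P^0<czK^0$; in the case of equality $\tau=0$. For $t\ge\tau$,*

$$K^*(t)=K^*(\tau)e^{g(t-\tau)},\qquad P^*(t)=czK^*(t).$$

*Here $g<\sigma<\delta$. The path is not generated by any $u\in\mathcal U$. A maximizing sequence is obtained by switching $\dot K$ ever faster between $\sigma K^*$ and $-\sigma K^*$ after time $\tau$.*

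*(ii) Let $a\ge4b/3$. Then $(K^*,P^*)$ is the equilibrium path. If $P^0\ge czK^0$, then $\tau=0$. Otherwise $K^*$ decreases on $[0,\tau]$ to $P^0/(cz)$. For $t>\tau$,*

$$\dot K^*=\frac{P^*/c+(a-2b)K^*}{2h},$$

*and this is a positive multiple of $e^{gt}$.*

A short calculation shows why resting at a steady state is not optimal. Suppose that $K$, instead of staying at $K^0$, oscillates rapidly around it with a constant speed $s<\delta K^0$. In the limit of fast switching, productivity increases by $cas/2$ per unit of time, and $J$ changes by

$$c\Big(\frac{aK^0s}{2r^2}-\frac{s^2}{r}\Big).$$

This is positive for small $s$.

**Proof of Theorems 2 and 3.**

*Step 1. Reduction to (3)–(4).* For $u\in\mathcal U$ the norms $\|K\|$ and $\|\dot K\|$ are finite, by the convolution argument of Section 2. Integration by parts gives $\|u\|^2=\|\dot K\|^2+b\|K\|^2-\delta(K^0)^2$. Put $x=K$, $y=\int_0^t|\dot K|$, $x^0=K^0$ and $p^0=P^0/c$. By (12), $P=cp$ and $J(u)=c\delta(x^0)^2+cI(x,y)$, where

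$$p=p^0+\tfrac a2(x-x^0+y),\qquad F(x,y)=px-bx^2. \tag{16}$$

The elements of $\mathcal U$ correspond exactly to the ordinary trajectories with $w+\delta x\ge0$. We first solve (3)–(4) without this inequality and restore it in Step 6. Along every admissible trajectory $p\ge p^0>0$, and

$$F_x=p-\big(2b-\tfrac a2\big)x,\qquad F_y=\tfrac a2x,\qquad F_{xx}=a-2b,\qquad F_{xy}=\tfrac a2. \tag{17}$$

*Step 2. An upper bound for $a\le a^*$, and existence for $a<a^*$.* Put $\xi=x-x^0$, so that $|\xi|\le y$. Then

$$F=F(x^0,0)+\ell_1\xi+\ell_2y+q_a(\xi,y),\qquad q_a(\xi,y)=\tfrac a2\xi(\xi+y)-b\xi^2,$$

where $\ell_1,\ell_2$ are linear in $(x^0,p^0)$. Direct expansion shows that

$$\tfrac{r^2}4y^2-q_{a^*}(\xi,y)=\begin{cases}\big(\tfrac r2y-\delta\xi\big)^2,& r\le2\delta,\\[1mm] (y-\xi)\Big(\tfrac{r^2}4y+\big(\tfrac{r^2}8-\tfrac b2\big)\xi\Big),& r\ge2\delta.\end{cases} \tag{18}$$

Both expressions are nonnegative for $|\xi|\le y$, the second because $b\le3r^2/4$ in that case. For $a\le a^*$ it follows that $q_a\le\frac a{a^*}q_{a^*}\le\frac{a}{a^*}\frac{r^2}4y^2$. With $N=\|s-\frac r2y\|$, (5) gives

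$$\int_0^\infty e^{-rt}q_a\,\mathrm dt\le\frac a{a^*}\big(\|s\|^2-N^2\big).$$

The linear terms are controlled by

$$\int_0^\infty e^{-rt}y\,\mathrm dt=\frac2r\int_0^\infty e^{-rt}\big(s-\tfrac r2y\big)\,\mathrm dt\le2r^{-3/2}N .$$

Combining these bounds and maximizing over $N$, we obtain

$$I(x,y)\le C\big((x^0)^2+(p^0)^2\big)-\Big(1-\frac a{a^*}\Big)\|s\|^2. \tag{19}$$

Here $C$ depends only on $r,\delta,a$, and the signs of $x^0,p^0$ were not used. In particular, $\sup J<\infty$ for $a\le a^*$.

Let $a<a^*$ and let $(x_k,y_k)$ be a maximizing sequence for $I$. By (19) its controls are bounded in norm. Along a subsequence they converge weakly to an admissible control, and the trajectories converge locally uniformly to the corresponding $(x,y)$. Apply weak lower semicontinuity of the norm on $[0,T]$, and apply (19) to the problem starting at time $T$. This gives

$$\sup I\le\int_0^Te^{-rt}\big[F(x,y)-s^2\big]\,\mathrm dt+Ce^{-rT}\big(x(T)^2+p(T)^2\big).$$

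Letting $T\to\infty$ shows that $(x,y)$ is optimal.

*Step 3. Properties of any solution.* In Steps 3–5, $a\le a^*$ and $(x,y)$ is a solution of (3)–(4). We have

$$F(x,y)=\big(p^0+\tfrac a2(y-x^0)\big)x+\big(\tfrac a2-b\big)x^2 .$$

If $x(t)<0$, then $y(t)>x^0$, so $F(|x|,y)>F(x,y)$ at that time. Since $(|x|,y)$ is admissible, optimality forces $x\ge0$. By (17), condition (8) holds on $X=\{x\ge0,\ |x-x^0|\le y\}$. Thus Theorem 1 applies.

On an interval where $w=js$ and $j\eta\ge0$, with a fixed $j\in\{-1,1\}$, we have $2s=j\eta+\mu$. Hence

$$\dot x=js,\qquad \dot p=\tfrac a2(1+j)s,\qquad 2\dot s=2rs-jF_x-F_y . \tag{20}$$

By (17), this is an autonomous linear system for $(x,p,s)$.

We shall also use the following observation. If $f\not\equiv0$ solves $\ddot f-r\dot f+mf=0$ on a half-line $[\tau,\infty)$ and $e^{-rt}f^2$ is integrable there, then $m<r^2/4$ and $f$ is a multiple of $e^{gt}$, with $g$ as in (14). Indeed, $\varphi=e^{-rt/2}f$ is a square integrable solution of $\ddot\varphi=(r^2/4-m)\varphi$. Since $m>0$ in both cases of (14), we then have $0<g<r/2$.

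*Step 4. The case $a<4b/3$.* Condition (9) holds with $M=1$ and $\kappa=2b-3a/2$. Let $\tau$ be given by Theorem 1(i). After $\tau$ we have $F_x=0$, so

$$p=\big(2b-\tfrac a2\big)x,\qquad x>0,\qquad w=\frac{a}{2(2b-a)}\,s .$$

Moreover $2s=\mu$, whence $\dot s=rs-ax/4$. Thus $\ddot x-r\dot x+mx=0$. By the observation, $x=x(\tau)e^{g(t-\tau)}$ and $m<r^2/4$. The last inequality is equivalent to

$$(a-2r\delta)\big(a+2r(r+\delta)\big)<0,$$

so $a<2r\delta\le a^*$. Further, $s=\frac a4\mathcal Rx=\sigma x$, and $z=2b-a/2$ by (15). From $|w|<s$ and $h>r/2$ we get

$$g<\sigma<\frac a{2r}<\delta .$$

If $\tau>0$, then (20) holds on $[0,\tau)$, with $j$ the sign of $\eta$ and $s>0$. There $F_x=p-zx$ has derivative $\big((a-2b)j+\frac a2\big)s$, whose sign is $-j$, and it vanishes at $\tau$. Hence $\tau=0$ exactly when $p^0=zx^0$, and otherwise $j$ is the sign of $p^0-zx^0$.

For $j=-1$ the function $p$ is constant on $[0,\tau]$. For $j=1$ the function $p-ax$ is constant there, and $z>a$. In either case the equations $p(\tau)=zx(\tau)$ and $s(\tau)=\sigma x(\tau)$ determine $(x,p,s)(\tau)$ from the data. Solve (20) backwards from these values. Since $x$ is strictly monotone on $[0,\tau]$, the number $\tau$ is the first backward time at which $x=x^0$. So the solution is unique.

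*Step 5. The case $a\ge4b/3$.* We claim that for some $\tau\in[0,\infty]$,

$$\eta<0,\ w=-s\ \text{ on }[0,\tau),\qquad \eta\ge0,\ w=s\ \text{ on }[\tau,\infty).$$

If $a\ge4b$, then $F_x\ge p>0$, so $\eta>0$ and $\tau=0$. If $a<4b$, then $|a-2b|\le a/2$, so $\frac{\mathrm d}{\mathrm dt}F_x=(a-2b)w+\frac a2s\ge0$ and $\eta$ is nondecreasing. It remains to consider an interval on which $\eta=0$. There $(a-2b)w+\frac a2s=0$, and $w=\pm s$ by Theorem 1(ii). The choice $w=-s$ forces $s=0$, so $w=s$ a.e. This proves the claim. Since $x\ge0$ and $y\to\infty$, the time $\tau$ is finite.

After $\tau$, (20) gives $2\dot s=2rs-p-(a-2b)x$, and hence $\ddot s-r\dot s+(a-b)s=0$. Here $s\not\equiv0$, because $y\to\infty$. Thus $s$ is a positive multiple of $e^{gt}$, and $a<b+r^2/4$. Together with $a\ge4b/3$, this yields $b<3r^2/4$, $a<a^*$ and $a<r^2<2rh$. In particular, $0<\sigma<h$.

For $t\ge\tau$ we have $\mu=\frac a2\mathcal Rx=\frac a{2r}(x+s/h)$ and $\eta=2s-\mu$. Therefore

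$$2hs=p+(a-2b)x,\qquad 2rh\,\eta=(4rh-a)(s-\sigma x). \tag{21}$$

So $\eta$, $s-\sigma x$ and $p-zx$ have the same sign there. If $\tau=0$, then $p^0\ge zx^0$, and (21) determines the solution. If $\tau>0$, then $\eta(\tau)=0$, so $p^0=zx(\tau)$ and $s(\tau)=\sigma x(\tau)$. This implies $z>0$, $x(\tau)>0$ and $p^0<zx^0$. The data therefore decide which alternative occurs, and uniqueness follows as in Step 4.

Using $h^2=rh-a+b$ and (15), one finds

$$z(h-\sigma)-2h(\delta-\sigma)(r+\delta+\sigma)=\sigma(4rh-a)-ah=0 .$$

Consequently $\sigma<\delta$ whenever $z>0$, and in particular whenever $\tau>0$.

Steps 2, 4 and 5 show that (3)–(4) has exactly one solution for $a<a^*$ and none for $a=a^*$.

*Step 6. Restoring the constraint $u\ge0$.* We prove that for $a\le a^*$,

$$\sup_{\mathcal U}J=c\delta(x^0)^2+c\sup I . \tag{22}$$

The inequality $\le$ follows from Step 1. Let $a<a^*$ and let $(x,y)$ be the solution found above. Where $w=s$, the investment $u=w+\delta x$ is nonnegative. On an initial arc with $w=-s$, (20) gives

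$$\dot u=(r+\delta)u-p^0/2,\qquad u(\tau-)=(\delta-\sigma)x(\tau)>0 .$$

Then $e^{-(r+\delta)t}u$ is decreasing, so $u>0$ on the whole arc. For $a\ge4b/3$, the solution is thus generated by an element of $\mathcal U$.

For $a<4b/3$, apply Lemma 1. After $\tau$ we have $\dot x_\varepsilon=\pm\sigma x$, and for small $\varepsilon$

$$\dot x_\varepsilon+\delta x_\varepsilon\ge(\delta-\sigma)x(\tau)-\delta\varepsilon>0 .$$

The approximating trajectories are therefore generated by elements of $\mathcal U$. This proves (22) for $a<a^*$.

For the boundary case, indicate the dependence on $a$ by a subscript. For fixed $u\in\mathcal U$, $J_a(u)$ is nondecreasing in $a$, since $K\ge0$. So every admissible $(x,y)$ satisfies

$$c\delta(x^0)^2+cI_a(x,y)\le\sup J_a\le\sup J_{a^*}\qquad(a<a^*).$$

The left-hand side is affine in $a$. Letting $a\uparrow a^*$ proves (22) for $a=a^*$.

By (22), for $a\le a^*$ the equilibria are exactly the solutions of (3)–(4) that are generated by elements of $\mathcal U$. There is one if $4b/3\le a<a^*$. There is none if $a<4b/3$ or $a=a^*$.

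Also by (22), a maximizing sequence for $J$ is maximizing for $I$. For $a<a^*$, Step 2 shows that each of its subsequences has a further subsequence converging locally uniformly to the unique solution. Hence the whole sequence converges. This proves Theorem 3, with $(K^*,P^*)=(x,cp)$.

*Step 7. The case $a>a^*$.* Let $\beta=\max\{1,2\delta/r\}$. For $0<\omega<r/2$, consider the admissible trajectory $x=x^0e^{\omega t}$, $y=\beta(x-x^0)$. By (18), $q_a(1,\beta)>q_{a^*}(1,\beta)=r^2\beta^2/4$. Hence, as $\omega\uparrow r/2$,

$$I(x,y)=\frac{(x^0)^2}{r-2\omega}\big[q_a(1,\beta)-\beta^2\omega^2\big]+O(1)\to+\infty .$$

If $\beta=1$, the trajectory is generated by $u=(\omega+\delta)x\in\mathcal U$. If $\beta>1$, then $s=2\omega\delta x/r$, and the approximations of Lemma 1 satisfy

$$\dot x_\varepsilon+\delta x_\varepsilon\ge\delta(1-2\omega/r)x^0-\delta\varepsilon>0$$

for small $\varepsilon$. In both cases $\sup J=\infty$. Since each $J(u)$ is finite, there is no equilibrium. Q.E.D.

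We close with the economic meaning of these results. In [3], a small weight $\gamma$ leads to a bounded industry. With nonnegative R&D, the limiting optimal path grows forever however small $\gamma$ is. As $a\to0$, (14) and (15) give

$$\sigma\sim\frac{a}{4r},\qquad g\sim\frac{a^2}{16\,r\delta(r+\delta)} .$$

Developer responds to expansions averaging $(\sigma+g)K^*/2$ per unit of time, whereas net growth is only $gK^*$. For small $\gamma$, almost all the expansion that Developer rewards merely replaces capital that Producer has allowed to depreciate.

The oscillation disappears once $a$ reaches $4b/3$, because the desired capital stock then rises at least as fast as Producer expands. This point lies below the finiteness threshold only if $r>2\delta$. If $r\le2\delta$, the game has no equilibrium for any positive weight.
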